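# A Short Regret Analysis for Stochastic Graphical Bandits with Heavy-Tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit stochastic bandits in which a pull also reveals the rewards of neighboring arms, and rewards are only assumed to have a finite moment of order $1+\epsilon$. The main theorem of Gou, Yi and Zhang [2023] bounds the regret of an elimination algorithm by a sum over the $\alpha$ smallest gaps, where $\alpha$ is the independence number of the feedback graph. We give a self-contained one-page proof for the same algorithm. First, a pointwise inequality for truncation replaces the bias bound, the variance bound and Bernstein's inequality. Second, a counting inequality valid in every epoch reduces the regret to one geometric series. The resulting bound has explicit constants, and its additive term is $\Delta_{\max}/T$ instead of $\Delta_{\max}\log T$.

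## 1 INTRODUCTION

In a stochastic multi-armed bandit, a player makes $T$ choices among $K$ arms and competes with the arm of highest mean. Graphical bandits [Mannor and Shamir, 2011, Caron et al., 2012] add side observations, so that one pull can explore many arms. Gou et al. [2023] study this model when the $(1+\epsilon)$-th moments of the rewards are at most $v$. Their main result, Theorem 4, states that Robust Active Arm Elimination with the Truncated Empirical Mean (RAAE-TEM) satisfies

$$\mathbb{E}[R_T]= O\Bigg(\sum_{i\in V^{(\alpha)}}\frac{v^{1/\epsilon}}{\Delta_i^{1/\epsilon}}\log T+\Delta_{\max}\log T\Bigg), \tag{1}$$

where $V^{(\alpha)}$ consists of the $\alpha$ suboptimal arms with the smallest gaps $\Delta_i$.

The shortest route to (1) that we know from the literature has two parts. One is the deviation bound of Bubeck et al. [2013], whose proof Gou et al. follow. The other is the gap-based analysis of Cohen et al. [2016], whose algorithm RAAE adapts. We shorten both, as Table 1 shows. Our contributions are the following.

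- We prove (1) for the published algorithm, with its parameters unchanged. The only probability inequalities used are Markov's inequality and the union bound.
- We make the constant in (1) explicit, reduce the additive term, and show which parameters the constant must depend on.
- We obtain the median-of-means and clique-covering bounds from the same ingredients, under conventions stated in Section 3.2.

Table 1: The steps of the two proofs.

| Task | Bubeck et al. [2013] and Cohen et al. [2016] | This paper |
|---|---|---|
| Deviation of the estimator | Bound the bias, bound the variance, apply Bernstein's inequality, recombine | Inequality (6), then Markov's inequality |
| Failure event | Bound the number of epochs, then take a union bound | A union bound |
| Summing the regret | Choose a cut-off epoch, prove separate lemmas for early and late epochs, compare the two bounds | Inequality (7), then one geometric series |

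## 2 PRELIMINARIES AND RELATED WORK

We fix the notation, then describe the earlier analyses and what we take from them.

### 2.1 PROBLEM SETUP AND DEFINITIONS

Let $G=(V,E)$ be a known undirected graph on $K$ arms, and let $N(i)$ consist of $i$ and its neighbors. In each round, every arm $i$ independently draws a reward from a distribution $\mathcal P_i$ with mean $\mu_i$. The player pulls an arm $I_t$ and then sees the rewards of $N(I_t)$. Since $I_t$ depends only on the past, the successive observations of arm $i$ are i.i.d. with law $\mathcal P_i$. We extend this sequence by fresh draws after the game ends.

Write $\mu^\star=\max_i\mu_i$, $\Delta_i=\mu^\star-\mu_i$ and $\Delta_{\max}=\max_i\Delta_i$. The regret is $R_T=\sum_{t=1}^T\Delta_{I_t}$. Throughout, $T\ge K\ge2$, $v>0$, $\epsilon\in(0,1]$ and $q=1+1/\epsilon$.

**Definition 1** *A set of arms is independent if no two of its members are adjacent. The integer $\alpha$ is an upper bound on the size of every independent set of $G$.*

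**Definition 2** *List the suboptimal arms by increasing gap, resolving ties in any fixed way. The set $V^{(\alpha)}$ consists of the first $\alpha$ entries, or of the whole list if it is shorter.*

### 2.2 STOCHASTIC GRAPHICAL BANDITS

For bounded rewards, Caron et al. [2012] and Hu et al. [2019] analyze UCB policies through clique coverings. Cohen et al. [2016] use elimination [Even-Dar et al., 2006] and obtain a sum over the $O(\alpha\log K)$ smallest gaps. They split the run at the epoch when only those arms remain, and exchange the sums over arms and epochs in the late part. We keep their elimination invariant and this exchange of sums. Our observation is that the exchange applies to the whole run, because a pull can be charged to an arm other than the one pulled.

Lykouris et al. [2020] and Mehta [2023] bound the regret by a sum over an independent set. This sum is finer, but it comes with an extra factor of $\log T$ or $\log_2\alpha+3$, respectively, so their bounds do not give the form (1).

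### 2.3 STOCHASTIC HEAVY-TAILED BANDITS

Bubeck et al. [2013] obtain logarithmic regret under a moment assumption by using robust estimators, including the truncated mean below. Catoni [2012] controls a different estimator through an influence function satisfying $e^{\psi(z)}\le1+z+z^2/2$, and Chen et al. [2020] extend this device to moments below two. Our deviation proof uses Catoni's device. We note that discarding large samples satisfies an inequality of the same kind, even when the threshold changes from sample to sample.

## 3 MAIN RESULTS

We treat RAAE-TEM first and then give two companion bounds. Complete proofs are in the supplementary material below.

### 3.1 ROBUST ACTIVE ARM ELIMINATION WITH TRUNCATED MEANS

Given $L>0$ and observations $X_1,\dots,X_n$, define the truncation levels, the TEM estimate and its radius by

$$B_s=\Big(\frac{vs}{L}\Big)^{\frac1{1+\epsilon}},\qquad \widehat\mu=\frac1n\sum_{s=1}^nX_s\mathbb I_{\{|X_s|\le B_s\}},\qquad \rho(n)=\frac{5LB_n}{n}=5v^{\frac1{1+\epsilon}}\Big(\frac Ln\Big)^{\frac{\epsilon}{1+\epsilon}}. \tag{2}$$

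**Proposition 1** *If $X_1,\dots,X_n$ are i.i.d. with mean $\mu$ and $\mathbb E|X_1|^{1+\epsilon}\le v$, then*

$$\Pr\big[|\widehat\mu-\mu|>\rho(n)\big]\le2e^{-3L}.$$

The algorithm works in epochs with decreasing tolerances $\eta_r$. The published version starts from $\eta_1=4^{-\epsilon}$, and our proof allows any $\eta_1>0$.

**Algorithm 1** RAAE-TEM [Gou et al., 2023]

Set $L=\log(2KT)$ and $V_1=V$. For $r=1,2,\dots$, as long as $|V_r|>1$:

1. Choose a maximal independent set $S_r$ of the subgraph induced by $V_r$.
2. Make $n_r=\lceil5(5v)^{1/\epsilon}L\,\eta_r^{-q}\rceil$ sweeps, each of which pulls every arm of $S_r$ once.
3. For $i\in V_r$, let $\widehat\mu_i$ be the estimate (2) from all observations of $i$ so far.
4. Set $V_{r+1}=\{i\in V_r:\widehat\mu_i\ge\max_{j\in V_r}\widehat\mu_j-2\eta_r\}$ and $\eta_{r+1}=2^{-\epsilon}\eta_r$.

Once a single arm remains, keep pulling it. Play stops after $T$ pulls, even within an epoch.

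The regret calculation is deterministic and does not depend on the estimator. Put

$$c=\max\{2^{2+\epsilon},\ \Delta_{\max}/\eta_1\}.$$

**Lemma 1** *Run Algorithm 1 with any estimator and any sweep counts $n_r\le A\eta_r^{-q}$. Suppose that $|\widehat\mu_i-\mu_i|\le\eta_r$ for all $i\in V_r$ at the end of every completed epoch $r$. Then*

$$R_T\le2c^qA\sum_{i\in V^{(\alpha)}}\Delta_i^{-1/\epsilon}.$$

Together, these two statements give the main theorem.

**Theorem 1** *If $\mathbb E_{X\sim\mathcal P_i}|X|^{1+\epsilon}\le v$ for every arm $i$, then RAAE-TEM satisfies*

$$\mathbb E[R_T]\le2c^q\Big(5(5v)^{1/\epsilon}\log(2KT)+\eta_1^q\Big)\sum_{i\in V^{(\alpha)}}\Delta_i^{-1/\epsilon}+\frac{\Delta_{\max}}T. \tag{3}$$

**Remark (recovering the published bound).** We have $1\le L\le3\log T$, and Jensen's inequality gives $\Delta_{\max}\le2v^{1/(1+\epsilon)}$. For $\eta_1=4^{-\epsilon}$, it follows that $c\le8\max\{1,v^{1/(1+\epsilon)}\}$ and $\eta_1^q\le1$. Hence (3) implies (1) on every instance, with a constant that depends only on the inputs $\epsilon$ and $v$.

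If also $\Delta_{\max}\le2$ and $(5v)^{1/\epsilon}L\ge1$, then $c=2^{2+\epsilon}$ and $c^q\le16\cdot4^{1/\epsilon}$. In that case the constant depends on $\epsilon$ alone:

$$\mathbb E[R_T]\le192\log(2KT)\sum_{i\in V^{(\alpha)}}\Big(\frac{20v}{\Delta_i}\Big)^{1/\epsilon}+\frac{\Delta_{\max}}T. \tag{4}$$

Starting instead from $\eta_1=v^{1/(1+\epsilon)}$ gives $c=2^{2+\epsilon}$ and $\eta_1^q=v^{1/\epsilon}$, so (4) then holds on every instance.

**Remark (both dependences are necessary).** For $\eta_1=4^{-\epsilon}$, the constant in (1) cannot be uniform in $v$ or in $\epsilon$. Take two nonadjacent arms with constant rewards $\sigma$ and $0$, let $v=\sigma^{1+\epsilon}$, and fix an even $T$. Then $n_1\ge(5v)^{1/\epsilon}\ge T$ if $\sigma$ is large, or if $\sigma=1$ and $\epsilon$ is small. The algorithm alternates between the arms and has regret $\sigma T/2$, while the expression in (1) equals $2\sigma\log T$.

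### 3.2 TWO COMPANION BOUNDS

This subsection is not needed for Theorem 1.

For central moments, RAAE-MoM uses the median of $k=\lceil8\log(2KT)\rceil$ block means. We round the published parameters so that all blocks are full. With $n$ observations, the blocks have size $\lfloor n/k\rfloor$, and we take $n_r=k\lceil(12v)^{1/\epsilon}\eta_r^{-q}\rceil$.

**Theorem 2** *If $\mathbb E_{X\sim\mathcal P_i}|X-\mu_i|^{1+\epsilon}\le v$ for every arm $i$, then RAAE-MoM satisfies*

$$\mathbb E[R_T]\le2c^qk\big((12v)^{1/\epsilon}+\eta_1^q\big)\sum_{i\in V^{(\alpha)}}\Delta_i^{-1/\epsilon}+\Delta_{\max}.$$

**Remark.** This is the bound in Theorem 5 of Gou et al., with a constant that also involves $\Delta_{\max}$ through $c$. That dependence is needed. With $v=1$ and $K=T$ isolated arms paying $\sigma,0,\dots,0$, the first sweep costs $(T-1)\sigma$, whereas the expression in (1) is $(1+o(1))\sigma\log T$ as $\sigma\to\infty$.

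The policy RUNE-TEM pulls, in round $t$, an arm maximizing $\widehat\mu_i+\rho(O_i)$. Here $O_i$ counts the past observations of $i$, and the index is infinite if $O_i=0$. Both terms are computed from (2) with $L=\log(|N(i)|t^4)$. Thus all samples are truncated at the current confidence level, as in equation (4) of Gou et al. We do not analyze the incremental variant that keeps old truncation levels.

**Theorem 3** *Under the assumption of Theorem 1, let $\mathcal C$ be any family of cliques covering $V$. Then RUNE-TEM satisfies*

$$\mathbb E[R_T]\le\sum_{C\in\mathcal C}\Delta_C^{\max}(\ell_C+2),\qquad \ell_C=\frac{40(10v)^{1/\epsilon}\log(N_CT)}{(\Delta_C^{\min})^{q}}. \tag{5}$$

*Here $N_C=\max_{i\in C}|N(i)|^{1/4}$, and $\Delta_C^{\min},\Delta_C^{\max}$ are the smallest and largest positive gaps in $C$. Cliques with no suboptimal arm are omitted.*

**Remark.** This is the bound in Theorem 2 of Gou et al., with $2$ in place of $1+\pi^2/3$. The counting is that of Caron et al. [2012] and Hu et al. [2019]. Only the deviation step differs.

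## 4 CONCLUSION AND FUTURE WORK

The independence-number bound for heavy-tailed graphical bandits follows from two elementary inequalities, one for a truncated number and one for a sorted list. The proof also shows that starting at the scale $v^{1/(1+\epsilon)}$ makes the constant independent of $v$. Our counting uses only the size of each $S_r$. A natural next question is whether a similarly short argument can exploit a careful choice of these sets.

# Supplementary Material

## A PROOFS FOR SECTION 3.1

This section is the entire proof of the main theorem.

### A.1 TECHNICAL LEMMAS

**Proof of Proposition 1.** For every real $z$ and $0<b\le1$,

$$\exp\big(z\,\mathbb I_{\{|z|\le b\}}\big)\le1+z+b^{-\epsilon}|z|^{1+\epsilon}. \tag{6}$$

Indeed, if $|z|\le b$, then $e^z\le1+z+z^2\le1+z+|z|^{1+\epsilon}$. If $|z|>b$, the right side is at least $1+z+|z|\ge1$.

Take $z=X_s/B_n$ and $b=B_s/B_n$. Then $\mathbb E|z|^{1+\epsilon}\le L/n$ and $b^{-\epsilon}=(n/s)^{\epsilon/(1+\epsilon)}\le\sqrt{n/s}$. By independence, $1+x\le e^x$ and $\sum_{s\le n}s^{-1/2}\le2\sqrt n$,

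$$\mathbb E\,e^{n\widehat\mu/B_n}\le\prod_{s=1}^n\Big(1+\frac{\mu}{B_n}+\frac{L}{\sqrt{ns}}\Big)\le e^{n\mu/B_n+2L}.$$

Markov's inequality gives $\Pr[n(\widehat\mu-\mu)/B_n>5L]\le e^{-3L}$. Replacing each $X_s$ by $-X_s$ gives the other tail. ∎

**Proof of Lemma 1.** Fix an optimal arm $i^\star$. It survives every completed epoch $r$, since $\widehat\mu_{i^\star}\ge\mu^\star-\eta_r\ge\widehat\mu_j-2\eta_r$ for all $j\in V_r$. So no regret is incurred once a single arm remains. Every survivor $i$ of epoch $r$ satisfies

$$\mu_i\ge\widehat\mu_i-\eta_r\ge\widehat\mu_{i^\star}-3\eta_r\ge\mu^\star-4\eta_r.$$

As $4\eta_r\le c\eta_{r+1}$ and $\Delta_{\max}\le c\eta_1$, all arms of $V_r$ have gap at most $c\eta_r$, for every $r$.

The set $W_r=\{i\in V:0<\Delta_i\le c\eta_r\}$ is an initial segment of the list in Definition 2. Therefore

$$|S_r\cap W_r|\le\min\{\alpha,|W_r|\}=|V^{(\alpha)}\cap W_r|. \tag{7}$$

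In epoch $r$, complete or not, only the arms of $S_r\cap W_r$ incur regret. Each incurs at most $c\eta_rn_r\le cA\eta_r^{-1/\epsilon}$. By (7),

$$R_T\le cA\sum_{r\ge1}|V^{(\alpha)}\cap W_r|\,\eta_r^{-1/\epsilon}=cA\sum_{i\in V^{(\alpha)}}\ \sum_{r:\,c\eta_r\ge\Delta_i}\eta_r^{-1/\epsilon}.$$

The terms of the inner sum double at each step and are at most $(c/\Delta_i)^{1/\epsilon}$. That sum is thus at most $2(c/\Delta_i)^{1/\epsilon}$. ∎

### A.2 ANALYSIS FOR RAAE-TEM

**Proof of Theorem 1.** Let $\mathcal E$ be the event that, for every arm $i$ and every $1\le n\le T$, the estimate from the first $n$ observations of $i$ is within $\rho(n)$ of $\mu_i$. By Proposition 1, $\Pr[\mathcal E^c]\le2KTe^{-3L}\le T^{-2}$. Since $R_T\le T\Delta_{\max}$, the event $\mathcal E^c$ contributes at most $\Delta_{\max}/T$ to the expected regret.

By maximality, each arm of $V_r$ belongs to $S_r$ or has a neighbor in it. It therefore has at least $n_r$ observations when epoch $r$ is completed. The radius $\rho$ is decreasing, and the definition of $n_r$ gives $\rho(n_r)\le\eta_r$. So the accuracy assumption of Lemma 1 holds on $\mathcal E$.

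Finally, rounding up adds at most $1\le(\eta_1/\eta_r)^q$ to $n_r$. Lemma 1 thus applies with $A=5(5v)^{1/\epsilon}L+\eta_1^q$, which gives (3). ∎

## B PROOFS FOR SECTION 3.2

### B.1 ANALYSIS FOR RAAE-MoM

**Proof of Theorem 2.** We use the inequality of von Bahr and Esseen [1965]: independent mean-zero variables satisfy $\mathbb E|\sum_sZ_s|^p\le2\sum_s\mathbb E|Z_s|^p$ for $1\le p\le2$.

Call a block of size $m$ bad if its average misses the mean by more than $(12v\,m^{-\epsilon})^{1/(1+\epsilon)}$. By Markov's inequality with $p=1+\epsilon$, this has probability at most $1/6$. The median can miss by more than that amount only if the number $M$ of bad blocks is at least $k/2$, and

$$\Pr[M\ge k/2]\le5^{-k/2}\,\mathbb E\,5^M\le(5/9)^{k/2}\le(2KT)^{-2}.$$

After a union bound over the arms and $m\le T$, such failures contribute at most $\Delta_{\max}$ to the expected regret.

When epoch $r$ is completed, every active arm has block size $m\ge(12v)^{1/\epsilon}\eta_r^{-q}$. In the absence of failures, its error is then at most $\eta_r$. Apply Lemma 1 with $A=k\big((12v)^{1/\epsilon}+\eta_1^q\big)$. ∎

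### B.2 ANALYSIS FOR RUNE-TEM

**Proof of Theorem 3.** Fix $C\in\mathcal C$ and an optimal arm $i^\star$. Call round $t$ bad if some previously observed arm of $C\cup\{i^\star\}$ has an error exceeding its radius. Round $1$ is never bad. For $t\ge2$, apply Proposition 1 to these arms and all sample sizes below $t$. Since $|N(i)|\ge|C|$ for $i\in C$, round $t$ is bad with probability at most $4t^{-11}$. The expected number of bad rounds is therefore less than $1$.

Suppose a suboptimal arm $i\in C$ is pulled in a round that is not bad. Either $O_i=0$, or comparing its index with that of $i^\star$ gives $\mu^\star\le\mu_i+2\rho(O_i)$. As $\log(|N(i)|t^4)\le4\log(N_CT)$, both cases give $O_i\le\ell_C$. Every pull in $C$ is an observation of all of $C$, so there are at most $\ell_C+1$ such rounds.

The arms of $C$ thus contribute at most $\Delta_C^{\max}(\ell_C+2)$ in expectation. Summing over $\mathcal C$ gives (5). ∎
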